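# Equal Shares with Substitute Projects: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting (PB), residents vote on how to spend a common budget, and some of the proposed projects may be substitutes. Fairstein, Meir and Gal state that their rule for this setting, Interaction Equal Shares (IES), satisfies the proportionality axiom EJRI-1. We show that this statement is false as printed, and give a short proof of a corrected one: every cohesive group obtains its guarantee, measured on top of the funded projects that its members do not all approve. This is exactly the stated guarantee whenever the members approve the same substitutes for the projects they propose, and whenever utilities are additive. The proof follows a single run of the rule and adds up the payments of one voter. A correction is unavoidable: unless P = NP, no polynomial-time rule satisfies EJRI-1 for substitutes with unrestricted ballots.

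## 1 Introduction

Participatory budgeting (PB) lets the residents of a city choose which projects to fund. A common requirement is proportionality: a group of voters who agree on some projects, and could pay for them from their share of the budget, should receive comparable utility. For additive utilities, the Method of Equal Shares (ES) meets this requirement in the form of *Extended Justified Representation up to one project* (EJR-1) [5].

Utilities need not be additive. Suppose a city can build a central swimming pool, as well as a small pool in the north. Once the small pool is funded, the northern residents gain little from the central one. Fairstein, Meir and Gal [1] handle such *substitutes* by running ES on marginal utilities, and call the resulting rule IES. Their main theorem [1, Proposition 1] states that, with substitutes, IES satisfies an extension of EJR-1 called EJRI-1.

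The pools also show a difficulty. The southern residents do not use the small pool and still want the central one, but they have lost their partners in paying for it. This effect makes the theorem false as printed, so it cannot be proved in that form. We prove it with a correction for this effect alone.

**Our contribution.** All results assume substitute interactions.

- We give a short proof that IES provides every cohesive group with its EJRI-1 guarantee, measured on top of the funded projects that the group does not unanimously approve (Proposition 1). Costs, ballots, concave interaction functions and tie-breaking are arbitrary.
- We deduce the guarantee exactly as stated in [1] in three cases: the members approve the same substitutes, utilities are additive, or the cohesiveness condition of [1] is imposed on all projects (Corollary 1).
- We give a two-voter counterexample to the unrestricted statement (Example 1 and Section 4.2).
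- For unrestricted ballots, we show that no polynomial-time rule satisfies EJRI-1 unless P = NP, and that IES still provides half of the guarantee up to one project (Propositions 2 and 3). The main proof uses neither fact.

### 1.1 Related Work

**Proofs of proportionality for ES.** Peters and Skowron [4] introduced ES for approval-based committees. The idea of examining the first group member who runs short of money comes from that setting. Peters, Pierczyński and Skowron [5] proved EJR-1 for additive utilities, using hypothetical runs with unlimited budgets and convex spending curves. The argument in [1] adapts their proof.

The closest argument to ours is due to Skowron [6, Theorems 2 and 3]. For additive utilities, he shows by induction that ES satisfies a stronger axiom, and then derives EJR-1 by comparing all payments with a single price. Our last step is a comparison of the same kind. Neoh and Teh [7] obtain a stronger guarantee than EJR-1 with a different rule, also for additive utilities.

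**Project interactions in PB.** The model is due to Jain, Sornat and Talmon [3]. An earlier version [2] of [1] treats voters who approve each set of substitutes entirely or not at all, with a common value for the first project of each set, and proposals with at most one project per set. Its proof tracks the proposed projects for which no substitute has been funded, and the list in our proof extends that device. Both versions show that the rule fails when voters partition the projects differently. Our counterexample uses a common partition, with the ballot pattern of [1, Example 1].

**Complexity.** Baharav, de Raaij and Totschnig [8] show that finding an outcome with exact fully justified representation is strongly NP-hard for additive utilities. Our hardness result concerns an up-to-one axiom with substitutes, and uses the standard biased long code [12, 13].

## 2 Preliminaries

We use the model of [1]. A PB instance consists of:

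- a finite set $P$ of projects with nonnegative costs, where $cost(T)=\sum_{p\in T}cost(p)$;
- a budget $L>0$;
- a partition $\mathcal Z$ of $P$ into *parts*;
- a set $V$ of $n$ voters, where voter $i$ submits an approval set $v_i\subseteq P$ and, for each part $Z$, a non-decreasing *interaction function* $f_{iZ}$ with $f_{iZ}(0)=0$.

**Utilities.** The utility of voter $i$ for $B\subseteq P$ is
$$u_i(B)=\sum_{Z\in\mathcal Z}f_{iZ}(|Z\cap v_i\cap B|).$$
For a set function $g$ we write $g(X\mid B)=g(B\cup X)-g(B)$, and $g(p\mid B)$ when $X=\{p\}$.

We assume *substitute interactions* throughout: every $f_{iZ}$ is concave. Thus, for an approved project $p\notin B$, the marginal utility $u_i(p\mid B)$ depends only on the part of $p$ and on the number of projects that $i$ approves in $B$ within that part. It is non-increasing in this number. The case $f_{iZ}(k)=\min\{k,1\}$ is called *unit demand*.

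An aggregation rule returns an outcome $W\subseteq P$ with $cost(W)\le L$.

## 3 Aggregation Algorithms

**Interaction Equal Shares.** IES starts with the funded set $B=\varnothing$ and gives each voter a balance $b_i=L/n$. For $q\ge0$, a project $p\notin B$ is *$q$-affordable* if
$$\sum_{i\in V}\min\{b_i,\;q\,u_i(p\mid B)\}\ge cost(p).$$
Each iteration funds a project $p$ that is $q$-affordable for the smallest possible $q$, with ties broken arbitrarily. We call this $q$ the *price* of the iteration. Voter $i$ pays $\min\{b_i,\,q\,u_i(p\mid B)\}$ from her balance. When no project is $q$-affordable for any $q$, the rule returns $W=B$. With additive utilities, IES is ES.

**Example 1.** Fix an integer $r\ge1$. There are two voters with unit demand, $6r$ parts $Z_k=\{t_k,a_k\}$, and a budget $L=18r$.

| Project | Cost | Approved by |
|---|---|---|
| $t_k$, for all $k$ | 3 | both voters |
| $a_k$, for $k\le 3r$ | 1 | voter 1 |
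| $a_k$, for $k>3r$ | 1 | voter 2 |

Each voter starts with $9r$. The projects $a_k$ have price $1$, and the projects $t_k$ have price at least $3/2$. So IES first funds all the $a_k$, which leaves each voter with utility $3r$ and balance $6r$.

Now each $t_k$ is useful to only one voter, who must pay for it alone. Each voter buys $2r$ of them, which exhausts the budget. Under any tie-breaking, both voters end with utility $5r$.

## 4 Proportionality

We recall the axioms and show that Example 1 violates EJRI-1. We then prove the corrected theorem.

### 4.1 Proportionality with Additive Utilities

A nonempty group $S\subseteq V$ *can afford* $T\subseteq P$ if $cost(T)\le|S|L/n$. Given $T$ and an outcome $W$, we say that $S$ *reaches $x$ up to one project* if some $i\in S$ satisfies
$$u_i(W)\ge x\qquad\text{or}\qquad u_i(W\cup\{t\})>x\ \text{ for some }t\in T.$$
For additive utilities, EJR-1 [5] requires every group $S$ that can afford $T$ to reach $\sum_{t\in T}\min_{i\in S}u_i(\{t\})$ up to one project.

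### 4.2 Proportionality with Interactions

**Definition 1** ([1, Definitions 2 and 3]). Let $T\subseteq P$ and $\alpha:2^P\to\mathbb R_{\ge0}$ with $\alpha(\varnothing)=0$. A group $S$ is *$(\alpha,T)$-cohesive* if it can afford $T$ and
$$\alpha(t\mid B)=\min_{i\in S}u_i(t\mid B)\qquad\text{for all }t\in T,\ B\subseteq P\setminus\{t\}.\tag{1}$$
An outcome satisfies *EJRI-1* if every $(\alpha,T)$-cohesive group reaches $\alpha(T)$ up to one project.

(In [1], the normalization $\alpha(\varnothing)=0$ is implicit, and the marginal of $\alpha$ is misprinted with $\alpha(p)$ in place of $\alpha(B)$.)

**Observation 1.** *Suppose there are $\ell$ parts and all voters have unit demand. Let $T$ contain one project from each part, and let $S$ be a group that can afford $T$ and whose members approve all of $T$. Then every EJRI-1 outcome gives some member of $S$ utility $\ell$.*

*Proof.* Let $\alpha(B)$ count the parts in which $B$ contains a project approved by at least one member of $S$. Both sides of (1) are $0$ if the part of $t$ is counted, and $1$ otherwise. So $S$ is $(\alpha,T)$-cohesive, with $\alpha(T)=\ell$. No utility exceeds $\ell$, so the alternative with a strict inequality cannot hold. ∎

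In Example 1, the two voters together can afford $T=\{t_1,\dots,t_{6r}\}$. EJRI-1 therefore requires utility $6r$ for one of them, while IES gives each $5r$. Hence **Proposition 1 of [1] is false as printed**, and the shortfall can be any number of projects.

The argument in [1] breaks where it compares two spending curves. There it infers $u_i(B)\ge u_i(C)$ from the inequalities $|B\cap Z|\ge|C\cap Z|$. This can fail when $B$ contains projects that $i$ does not approve, as with $B=\{a_1,\dots,a_{6r}\}$ and $C=T$.

### 4.3 Proportionality of Aggregation with Interactions

For a group $S$ and an outcome $W$, let $A=\bigcap_{i\in S}v_i$ be the set of projects that all members approve, and let $D=W\setminus A$.

**Proposition 1.** *With substitute interactions, let $W$ be an outcome of IES. Then every $(\alpha,T)$-cohesive group $S$ reaches $\alpha(T\mid D)$ up to one project.*

*Proof.* By (1), projects of $T\setminus A$ never add anything to $\alpha$. We may therefore discard them and assume $T\subseteq A$.

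**A list.** Follow the run of IES with a list that initially contains $T$. Whenever IES funds a project $p\in A$, strike one project of the same part from the list, if there is one. Choose $p$ itself if it is listed.

Order $T$ by time of striking, with the projects that are never struck placed last. Let $T_{<t}$ be the set of projects preceding $t$, and put
$$w_t=\alpha(t\mid D\cup T_{<t})\ge 0,\qquad c_t=cost(t)/|S|.$$
Then $\sum_{t\in T}w_t=\alpha(T\mid D)$ and $\sum_{t\in T}c_t\le L/n$.

Suppose $t$ is listed when the funded set is $B$. Then $t\notin B$. Within the part of $t$, each project of $B$ either lies in $D$ or has struck its own project of $T_{<t}$. So each member approves no more projects of this part in $B$ than in $D\cup T_{<t}$. Concavity and (1) give
$$u_j(t\mid B)\ge w_t\qquad\text{for all }j\in S.\tag{2}$$
A project that strikes $t$ lies in $A$ and in the same part, so it too brings every member at least $w_t$.

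**A price bound.** Call a member $i$ *short of $t$* if $t$ is listed and $b_i<c_t$. Initially nobody is short. While nobody is short, every listed $t$ with $w_t>0$ is $(c_t/w_t)$-affordable, because by (2) each member would pay at least $c_t$. Hence, if an iteration starts with nobody short, its price $q$ satisfies
$$q\,w_t\le c_t\qquad\text{for every }t\text{ listed at its start}.\tag{3}$$

If nobody is ever short, IES cannot stop until every $t$ with $w_t>0$ is struck. Every member then has utility at least $\sum_t w_t$, and we are done.

**A sum.** Otherwise, stop at the first moment when some member $i$ is short of some $t^*$. Let $B$ be the funded set and $Q$ the highest price so far. In an iteration with price $q$ in which $i$ gains utility $g$, define her *saving* as $Qg$ minus her payment. It is at least $(Q-q)g\ge0$. For each $t\in T$, inequality (3) gives one of two bounds:

- If $t$ has been struck, at price $q$, her saving in that iteration is at least $(Q-q)w_t\ge Qw_t-c_t$.
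- If $t$ is still listed, it was listed in the iteration with price $Q$, so $0\ge Qw_t-c_t$.

Each iteration strikes at most one project, so her total saving is at least $\sum_{t\ne t^*}(Qw_t-c_t)$. Since she is short of $t^*$, her total payment exceeds $L/n-c_{t^*}\ge\sum_{t\ne t^*}c_t$. Adding the two,
$$Q\,u_i(B)>Q\sum_{t\ne t^*}w_t.$$
In particular $Q>0$. Divide by $Q$ and add (2) for $t^*$ to obtain
$$u_i(W\cup\{t^*\})\ge u_i(B\cup\{t^*\})>\sum_{t\in T}w_t=\alpha(T\mid D).\qquad∎$$

**Corollary 1.** *With substitute interactions, an $(\alpha,T)$-cohesive group $S$ reaches $\alpha(T)$ up to one project under IES in each of the following cases.*

1. *The members of $S$ approve the same projects within each part that meets $T$. Their interaction functions may differ.*
2. *The members of $S$ have additive utilities.*
3. *Projects outside $A$ never add anything to $\alpha$. This is automatic if (1) is required for all $t\in P$, rather than only for $t\in T$.*

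*Proof.* We check that $\alpha(T\mid D)=\alpha(T)$, and may again assume $T\subseteq A$. In cases 1 and 2, adding $D$ to a set changes no member's marginal utility for a project of $T$. By (1), the two telescoping sums agree term by term. In case 3, $\alpha(T\cup D)=\alpha(T)$ and $\alpha(D)=0$. ∎

By case 1, IES satisfies EJRI-1 in full whenever voters approve whole parts, as in the synthetic experiments of [1]. Case 2, with singleton parts, is the theorem of [5] that ES satisfies EJR-1.

We note two differences from earlier proofs. First, the argument in [1] uses three runs of the rule, two interpolated spending curves, a convexity lemma and a comparison of slopes. None of these is needed here. Second, the additive proof in [6] passes through a stronger axiom, established by an induction on payment bounds. Stopping when a member first becomes short gives the only price bound we need, namely (3), directly. For additive utilities our first step also disappears: the list is $T\setminus B$, and (2) is the definition of cohesiveness.

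One might hope to recover the unrestricted statement by changing the rule. The next result excludes this for efficient rules, and the one after it limits what IES can lose. Both are proved in the Appendix.

**Proposition 2.** *Unless P = NP, no polynomial-time rule satisfies EJRI-1 for all approval ballots, even with unit costs and unit demand.*

**Proposition 3.** *With substitute interactions, let $W$ be an outcome of IES, and let $S$ be $(\alpha,T)$-cohesive with $\alpha(T)>0$. Then $u_i(W\cup\{t\})>\alpha(T)/2$ for some $i\in S$ and $t\in T$.*

## 5 Conclusion and Future Work

We analyzed IES with substitutes using one run of the rule and one sum. The proof gives the guarantee stated in [1] for groups that approve the same substitutes, and a corrected guarantee for all cohesive groups. With unrestricted ballots the stated guarantee fails for IES and, unless P = NP, for every polynomial-time rule.

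By Proposition 3 and Example 1, the fraction of $\alpha(T)$ that IES always provides up to one project lies between $1/2$ and $5/6$. We leave open its exact value, and whether another efficient rule does better.

## Appendix A: Omitted Proofs

A *label cover* instance is a bipartite graph $(X,Y,E)$, regular on each side, with alphabets $\Sigma_X,\Sigma_Y$ and a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ for each edge. A labeling $\lambda$ satisfies the edge $xy$ if $\pi_{xy}(\lambda(x))=\lambda(y)$.

We use the following standard theorem [9, 10, 11]. For every $\varepsilon>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most an $\varepsilon$ fraction of them.

*Proof of Proposition 2.* Take $\varepsilon=1/600$, and build the following PB instance of polynomial size.

- The voters are the pairs $(y,h)$ with $y\in Y$ and $h:\Sigma_Y\to\{1,2,3,4\}$. All have unit demand.
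- There is one part for each tuple $\mathbf x\in X^{48}$, so there are $\ell=|X|^{48}$ parts. The projects of this part are the pairs $(\mathbf x,a)$, where $a$ labels the vertices occurring in $\mathbf x$.
- Voter $(y,h)$ approves $(\mathbf x,a)$ exactly when $h(\pi_{xy}(a(x)))\ne1$ for every neighbor $x$ of $y$ occurring in $\mathbf x$.
- All costs are $1$, and $L=3\ell/2$.

Let $W$ be an EJRI-1 outcome, and call a voter *happy* if her utility is $\ell$. We show that counting the happy voters distinguishes the two cases.

Suppose $\lambda$ satisfies all edges, and let $T$ contain, from each part, the project that agrees with $\lambda$. The $3n/4$ voters $(y,h)$ with $h(\lambda(y))\ne1$ approve all of $T$. If at most $n/12$ voters were happy, at least $2n/3$ of these voters would be unhappy. They could afford $T$, contradicting Observation 1. So more than $n/12$ voters are happy.

Conversely, suppose more than $n/12$ voters are happy. Then $W$ meets every part. Since $|W|\le3\ell/2$, at least half of the parts contain exactly one funded project. Let $X'$ be the set of vertices occurring in the tuples of these parts. Then
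$$(|X'|/|X|)^{48}\ge 1/2>(47/48)^{48},$$
so $|X'|>\frac{47}{48}|X|$. For each $x\in X'$, choose one such part whose tuple contains $x$, and let $\lambda(x)$ be the label of $x$ in its funded project. Put
$$\Lambda_y=\{\pi_{xy}(\lambda(x)):x\in X',\ xy\in E\}.$$

A happy voter $(y,h)$ approves all these projects, so $h\ne1$ throughout $\Lambda_y$. Hence the average of $(3/4)^{|\Lambda_y|}$ over $y\in Y$ exceeds $1/12$. As $(3/4)^{12}<1/24$, the set $Y'=\{y:|\Lambda_y|\le11\}$ has more than $|Y|/24$ elements.

By regularity, more than a $1/24-1/48=1/48$ fraction of the edges join $X'$ to $Y'$. Give each $y\in Y'$ the label that occurs most often as $\pi_{xy}(\lambda(x))$ on its edges to $X'$, and choose all remaining labels arbitrarily. This satisfies at least $1/11$ of those edges, and so more than a $1/528>\varepsilon$ fraction of all edges. ∎

*Proof of Proposition 3.* We use the usual averaging argument for greedy rules. Put $\beta=\alpha(T)$. Summing (1) along $T$ gives $u_i(T)\ge\beta$ for all $i\in S$. Suppose that $u_i(W\cup\{t\})\le\beta/2$ for all $i\in S$ and $t\in T$.

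Let $q=2L/(n\beta)$, and let $B$ be the funded set at the first moment when no project is $q$-affordable. All earlier prices are at most $q$, so for $i\in S$ and $t\in T\setminus B$,
$$b_i\ge L/n-q\,u_i(B)=q\,(\beta/2-u_i(B))\ge q\,u_i(t\mid B).$$
Since $t$ is not $q$-affordable, it follows that $q\sum_{i\in S}u_i(t\mid B)<cost(t)$.

By concavity, every $i\in S$ has $\sum_{t\in T\setminus B}u_i(t\mid B)\ge u_i(T)-u_i(B)\ge\beta/2$. In particular, $T\setminus B$ is nonempty. Summing over $t\in T\setminus B$ gives
$$cost(T)>q\,|S|\,\beta/2=|S|L/n,$$
although $S$ can afford $T$. ∎
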